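\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\setD}{\mathscr{D}}

\title{A short proof of the minimax joint spectral radius criteria for
stabilizability of linear switching systems with finitely many modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The growth of matrix products $A_{n}B_{n}\cdots A_{1}B_{1}$, with disturbances
$A_{i}$ and controls $B_{i}$ taken from finite sets $\setA$ and $\setB$, is
measured by the minimax joint spectral radii $\mu(\setA,\setB)$ and
$\eta(\setA,\setB)$. Kozyakin proved that the associated switching system is
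path-dependent stabilizable exactly when $\mu(\setA,\setB)<1$, and
path-independent periodically stabilizable exactly when $\eta(\setA,\setB)<1$.
His proof relies on separate theorems about uniform exponential convergence.

We give a short self-contained proof of both criteria that does not need these
theorems. It rests on a one-line inequality for the words at which the quantity
`length times norm' sets a new record.
\end{abstract}

\section{Introduction}

Whether a discrete-time linear switching system is stable, or can be made
stable, depends on the growth of long matrix products. When all factors are
chosen by an adversary, the relevant growth rate is the joint spectral
radius~\cite{RS60}. When all are chosen by a controller, it is the lower
spectral radius~\cite{Gur95}. For products in which factors of the two kinds
alternate, Kozyakin~\cite{Koz19} introduced two minimax joint spectral radii.
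His main results~\cite[Theorems~4.3 and~4.4]{Koz19} state that, for finite sets
of matrices, these radii characterize two kinds of stabilizability.

The substantial half of each criterion is necessity. One knows that the products
can be driven to zero for each disturbance, at a speed that may depend on the
disturbance, and one has to find a single time at which contraction is possible
for all disturbances. In~\cite{Koz19} this step is supplied by two theorems on
uniform exponential convergence from~\cite{Koz18}, which extend a classical fact
about a single set of matrices, see, e.g.,~\cite{BW92,DL92,Gur95}.

Our starting point is that a bound of order $1/n$ serves this purpose as well as
an exponential one, and is easier to prove. If such a bound fails, then the
length of a word of disturbances times the optimally controlled norm sets
infinitely many records. Every limit of the record words is a disturbance that
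no control can suppress. This observation yields both criteria at full strength,
using only submultiplicativity of the norm and the pigeonhole principle.

The paper is arranged as follows. Section~\ref{S:stab} defines the two kinds of
stabilizability, and Section~\ref{S:main} states the criteria.
Section~\ref{S:comments} compares the argument with earlier work and notes some
by-products. All proofs are in Section~\ref{S:proofs}; they use no results from
the cited papers.

\section{Stabilizability of controlled switching systems}\label{S:stab}

Let $\setA$ and $\setB$ be nonempty finite sets of real matrices of sizes
$N\times M$ and $M\times N$, respectively. Consider the system
\begin{equation}\label{E:sys}
x(n)=A_{n}B_{n}x(n-1),\qquad A_{n}\in\setA,\quad B_{n}\in\setB,\quad n\ge1.
\end{equation}
We call the sequence $\{A_{n}\}$ a \emph{disturbance} and the sequence
$\{B_{n}\}$ a \emph{control}, and we write
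\[
P_{n}=A_{n}B_{n}\cdots A_{1}B_{1}.
\]
Fix an operator norm $\|\cdot\|$ on $(N\times N)$-matrices. A control
\emph{suppresses} a disturbance if $x(n)=P_{n}x(0)\to0$ for all
$x(0)\in\mathbb{R}^{N}$. Taking basis vectors for $x(0)$, we see that this is
the same as $\|P_{n}\|\to0$.

\begin{definition}
System~\eqref{E:sys} is \emph{path-dependent stabilizable} if every disturbance
is suppressed by some control, which may depend on the whole disturbance.
\end{definition}

\begin{definition}
System~\eqref{E:sys} is \emph{path-independent periodically stabilizable} if one
periodic control suppresses all disturbances.
\end{definition}

\section{Minimax joint spectral radii and the criteria}\label{S:main}

Following~\cite{Koz19}, put
\begin{equation}\label{E:finite}
\mu_{n}=\max_{A_{1},\ldots,A_{n}\in\setA}\ \min_{B_{1},\ldots,B_{n}\in\setB}\|P_{n}\|,
\qquad
\eta_{n}=\min_{B_{1},\ldots,B_{n}\in\setB}\ \max_{A_{1},\ldots,A_{n}\in\setA}\|P_{n}\|,
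\end{equation}
and define the \emph{lower} and \emph{upper minimax joint spectral radii} by
\begin{equation}\label{E:radii}
\mu(\setA,\setB)=\lim_{n\to\infty}\mu_{n}^{1/n},\qquad
\eta(\setA,\setB)=\lim_{n\to\infty}\eta_{n}^{1/n}.
\end{equation}
The definition is justified by the following standard fact,
cf.~\cite[Lemma~4.2]{Koz19}.

\begin{lemma}\label{L:limits}
The limits~\eqref{E:radii} exist and equal $\inf_{k\ge1}\mu_{k}^{1/k}$ and
$\inf_{k\ge1}\eta_{k}^{1/k}$, respectively.
\end{lemma}

Any other matrix norm is equivalent to the chosen one and therefore gives the
same limits. The criteria of~\cite{Koz19} read as follows.

\begin{theorem}\label{T:mu}
For finite sets $\setA$ and $\setB$, path-dependent stabilizability of
system~\eqref{E:sys} is equivalent to $\mu(\setA,\setB)<1$.
\end{theorem}

\begin{theorem}\label{T:eta}
For finite sets $\setA$ and $\setB$, path-independent periodic stabilizability
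of system~\eqref{E:sys} is equivalent to $\eta(\setA,\setB)<1$.
\end{theorem}

Both necessity statements will come from one lemma. A \emph{word} is a nonempty
finite sequence of letters of an alphabet, $|w|$ is the length of the word $w$,
and $uv$ is the concatenation of $u$ and $v$. The \emph{prefixes} of an infinite
sequence $(a_{1},a_{2},\ldots)$ are the words $(a_{1},\ldots,a_{n})$, $n\ge1$.

\begin{lemma}\label{L:records}
Let $f$ be a nonnegative function on the words over a finite alphabet such that
$f(uv)\le f(u)f(v)$ for all $u,v$. If every infinite sequence of letters has a
prefix $u$ with $f(u)<1$, then the function $|w|\,f(w)$ is bounded.
\end{lemma}

\section{Comments}\label{S:comments}

The earlier proof of necessity in Theorem~\ref{T:mu} has several stages. A
compactness argument bounds the first time at which contraction is possible, and
a uniform contraction factor is extracted~\cite[Lemma~1]{Koz18}. An arbitrary
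disturbance is then cut into contracting pieces of variable length. Counting the
pieces and estimating the remainder gives a bound
$C\lambda^{n}$~\cite[Theorem~1]{Koz18}, which is converted into a statement
about a fixed time in~\cite[Section~7.2]{Koz19}. For Theorem~\ref{T:eta}, the
classical theorem on exponential convergence is invoked as well,
see~\cite[Theorem~2]{Koz18}.

Here all of this is replaced by inequality~\eqref{E:key} and a pigeonhole
selection of letters, as in K\"onig's lemma. There are no contraction times, no
decomposition into pieces of variable length, and no constants to track. Two
easy steps are kept from the earlier proof: the construction of a control from
blocks of equal length~\cite{Koz19}, and the grouping of the factors of one
period into a single matrix~\cite{Koz18}. The first of them also proves
Lemma~\ref{L:limits}, by the usual argument for Fekete's lemma, so the minimax
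inequalities of~\cite[Lemma~7.1]{Koz19} are not needed either.

We claim a simplification, not a new fact. In substance, Lemma~\ref{L:records}
expresses the known existence of an infinite sequence of maximal growth;
see~\cite{DL01} for matrix products, \cite{TG14} for submultiplicative functions
on words, and the appendix of~\cite{Mor13} for a general ergodic-theoretic
treatment. Passing to a limit along records is also a known device. In
particular, Karlsson~\cite{Kar01} applied it to orbits of nonexpansive maps. In
multiplicative terms he uses a family of exponential weights, whose exponent is
then sent to its critical value. The single weight $|w|$ used below makes such a
parameter unnecessary: it is unbounded, yet deleting a fixed prefix from a long
word changes it by a factor close to~$1$.

\begin{remark}
The exponential estimates of~\cite[Theorems~1 and~2]{Koz18} now come out as
consequences. In each necessity proof below we find $k$ and $\sigma<1$ such
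that, for every disturbance, all blocks of length $k$ have norm at most $\sigma$
under a suitable control. In the second proof this is the given periodic
control. Estimate~\eqref{E:blocks} then gives $\|P_{n}\|\le C\lambda^{n}$, with
$C$ and $\lambda\in(0,1)$ independent of the disturbance.
\end{remark}

\begin{remark}
The argument also covers nonempty compact sets $\setA$ and $\setB$,
cf.~\cite[Remark~3]{Koz18}. The alphabets used below are then compact, and $f$
is continuous, hence bounded, on the words of each fixed length. So if
$|w|\,f(w)$ is unbounded, there are still arbitrarily long records. Instead of
using the pigeonhole principle, take a sequence of records of increasing length
that converges letter by letter, and pass to the limit in~\eqref{E:prefix}.
Nothing else changes.
\end{remark}

\section{Proofs}\label{S:proofs}

\subsection{Proof of Lemma~\ref{L:limits}}

Choose $K\ge1$ such that $\|AB\|\le K$ for all $A\in\setA$, $B\in\setB$. Fix
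$k\ge1$ and group the factors $A_{1}B_{1},A_{2}B_{2},\ldots$ into consecutive
blocks of $k$. If the product over each block has norm at most $\sigma$, then
\begin{equation}\label{E:blocks}
\|P_{n}\|\le K^{k}\sigma^{\lfloor n/k\rfloor},\qquad n\ge k.
\end{equation}
By~\eqref{E:finite}, this can be achieved
\begin{itemize}
\item[(a)] with $\sigma=\mu_{k}$ for any given disturbance, by choosing
minimizing controls in each block;
\item[(b)] with $\sigma=\eta_{k}$ for all disturbances at once, by repeating
periodically a tuple $(B_{1},\ldots,B_{k})$ that attains the minimum defining
$\eta_{k}$.
\end{itemize}
Thus $\mu_{n}\le K^{k}\mu_{k}^{\lfloor n/k\rfloor}$ for all $n\ge k\ge1$, whence
\[
\limsup_{n\to\infty}\mu_{n}^{1/n}\le\inf_{k\ge1}\mu_{k}^{1/k}
\le\liminf_{n\to\infty}\mu_{n}^{1/n}.
\]
The same inequalities hold with $\eta$ in place of $\mu$.\qed

\subsection{Proof of Lemma~\ref{L:records}}

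Call a word $w$ a \emph{record} if $|v|\,f(v)<|w|\,f(w)$ for all shorter words
$v$. Suppose that $|w|\,f(w)$ is unbounded. Then there are infinitely many
records, since for each $R$ a shortest word with $|w|\,f(w)\ge R$ is one.

If a record is split into two words, $w=uv$, then
\begin{equation}\label{E:key}
|v|\,f(v)<|w|\,f(w)\le|w|\,f(u)f(v).
\end{equation}
The strict inequality rules out $f(v)=0$, and cancelling $f(v)$ gives
\begin{equation}\label{E:prefix}
f(u)>\frac{|v|}{|w|}=1-\frac{|u|}{|w|}.
\end{equation}

As the alphabet is finite, infinitely many records have the same first letter
$a_{1}$, infinitely many of these have the same second letter $a_{2}$, and so
on. Each prefix $u$ of $(a_{1},a_{2},\ldots)$ begins arbitrarily long records,
so $f(u)\ge1$ by~\eqref{E:prefix}. This contradicts the hypothesis.\qed

\subsection{Proofs of Theorems~\ref{T:mu} and~\ref{T:eta}}

By Lemma~\ref{L:limits}, the inequality $\mu(\setA,\setB)<1$ holds if and only
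if $\mu_{k}<1$ for some $k$, and likewise for $\eta$.

\begin{proof}[Proof of Theorem~\ref{T:mu}]
If $\mu_{k}<1$, then by~\eqref{E:blocks} every disturbance is suppressed by the
control~(a).

Conversely, let the system be path-dependent stabilizable. On the words over the
alphabet $\setA$ put
\[
f(A_{1},\ldots,A_{n})=\min_{B_{1},\ldots,B_{n}\in\setB}\|A_{n}B_{n}\cdots A_{1}B_{1}\|.
\]
Concatenating minimizing controls for $u$ and $v$ shows that
$f(uv)\le f(u)f(v)$. Along the prefixes of any disturbance $f$ tends to zero,
because it does not exceed the norms produced by a suppressing control. By
Lemma~\ref{L:records}, the sequence $n\mu_{n}=\max_{|w|=n}|w|\,f(w)$ is bounded.
Hence $\mu_{n}<1$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:eta}]
If $\eta_{k}<1$, then by~\eqref{E:blocks} the periodic control~(b) suppresses
all disturbances.

Conversely, let a control $\{\bar B_{n}\}$ of period $p$ suppress all
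disturbances. Take the finite alphabet and the submultiplicative function
\[
\setD=\{A_{p}\bar B_{p}\cdots A_{1}\bar B_{1}:\ A_{1},\ldots,A_{p}\in\setA\},
\qquad f(D_{1},\ldots,D_{n})=\|D_{n}\cdots D_{1}\|.
\]
By periodicity, the sequences $\{D_{n}\cdots D_{1}\}$ with $D_{i}\in\setD$ are
exactly the sequences $\{P_{np}\}$ that arise under this control. So $f$ tends
to zero along the prefixes of every infinite sequence of letters, and
$n\eta_{np}\le\max_{|w|=n}|w|\,f(w)$. The right-hand side is bounded by
Lemma~\ref{L:records}. Hence $\eta_{np}<1$ for large $n$.
\end{proof}

\end{document}
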